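# Explaining by Coincidence: An All-or-Nothing Limit for Instance-Wise Feature Selection in Gaussian Logistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-wise feature selection seeks a small set $S$ for which $p(y\mid x_S)$ is close to $p(y\mid x)$. Ellinson et al. (2026) show that ablation gives an ill-posed proxy for this *intended* objective. They assume that the parsimony weight $\lambda$ is small enough for the intended objective to select every important feature. We determine how small that is.

We study Gaussian logistic models in which a fraction $\theta$ of $d$ features have comparable nonzero weights, under nondegeneracy and weak faithfulness conditions. Recovery has a sharp exponential threshold at $\lambda=e^{-2h(\min(\theta,1/2))d}$, where $h$ is the binary entropy. For exponentially smaller weights, the optimal selector is exactly right with high probability. For exponentially larger weights, it finds asymptotically no more important features than a random set of the same size. The same law holds for the ablation proxy, so preventing the predictor from decoding the mask gains nothing at this order. We also give an example with five important features in which, for any fixed $\lambda$, the intended objective misses all five as $d\to\infty$.

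These negative results concern population losses and unrestricted selectors. In the logistic model, restricting the selector or changing the loss makes an inverse polynomial weight sufficient.

## 1. Introduction and Context

A selector–predictor model explains each prediction by naming a few features. L2X (Chen et al., 2018) and INVASE (Yoon et al., 2019) train both modules together, which lets the predictor read a message from the mask. REAL-x (Jethani et al., 2021) responds by training the predictor to estimate the true conditional $p(y\mid x_S)$. Hide&Seek (Ellinson et al., 2026) responds by resampling the unselected features. Both aim at the loss that one would write down if the true conditionals were known. We ask how good the explanations would be if this aim were met perfectly.

**Related Work.** Jethani et al. (2021) prove that jointly trained models can encode predictions and omit control-flow features. Ellinson et al. (2026, Theorem A.1 and Corollary A.2) extend this to *switch features*, which act only through a partition of their range. They show that the proxy can profitably omit such a feature on its most likely cell.

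True conditionals are already known to be an incomplete defence. Hsia et al. (2023) obtain top evaluator scores by choosing one token on which the evaluator returns the desired label. This is the closest precursor of our mechanism. Oosterhuis et al. (2024) and Puli et al. (2024) formalize leakage and encoding as properties of the selector, and the former find leakage in REAL-x experimentally. Camburu et al. (2020) discuss cancellation in minimal sufficient subsets. To our knowledge, no earlier work gives a recovery threshold for this objective, or its limiting true positive rate (TPR) and false discovery rate (FDR).

Our existence proof uses the second-moment method for random subset sums (Karmarkar et al., 1986; Borgs et al., 2001). For subsets of fixed size, Natale et al. (2024) reach the entropy bound with constant probability, given i.i.d. summands and a fixed target. Here every summand changes with the subset, the target depends on the same data, and we need probability tending to one. The term *all-or-nothing* comes from a sample-size transition in sparse regression (Reeves et al., 2019).

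**Coincidence.** Suppose that five measurements put a patient's risk at 71.3%, and that the record holds thousands of other, correlated measurements. Each of these implies a risk estimate of its own, and one estimate may happen to be 71.3%. The objective then prefers that measurement to the five that determine the risk. The predictor has learned no code. With exponentially many subsets to choose from, such matches can be exponentially accurate.

**Contributions.**

(1) We find the sharp recovery exponent in the Gaussian logistic model of Section 3, and the limiting TPR and FDR on both sides of it. These are the same for the intended loss and the proxy.

(2) We verify the faithfulness condition for equicorrelated features, and for weak random perturbations of any admissible covariance.

(3) For equicorrelated features with a fixed number of important ones, we give a sharp polynomial threshold for linear logits, and a switch example with misidentification rate tending to 100%.

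(4) We give two changes that remove the exponential requirement in (1).

| Predictor | Selector | Weight giving exact recovery |
|---|---|---|
| True conditionals | Unrestricted | Below $e^{-2h(\min(\theta,1/2))d}$; exponent is sharp |
| Jointly optimized, with ablation | Unrestricted | Same exponent; sharp |
| Jointly optimized, with ablation | Two hidden ReLU layers, polynomial width | An inverse polynomial suffices |
| True model on resampled inputs | Unrestricted | $o(1/d)$ suffices |

*Table 1. Recovery under assumptions A1–A3 of Section 3.*

Section 2 defines the losses, Section 3 states the main result, and Section 4 gives further analyses. The proofs are in the appendices.

## 2. Problem Formulation

Let $X\in\mathbb R^d$ and $D=\{1,\dots,d\}$. The binary label satisfies $P(Y=1\mid X)=\sigma(T)$, where $\sigma(t)=1/(1+e^{-t})$. The logit $T$ is a function of the important features $X_I$, and $s=|I|$. For a fixed $S\subseteq D$, put $p_S=P(Y=1\mid X_S)$.

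A *selector* is a measurable map $\hat S:\mathbb R^d\to2^D$. Its TPR is $|\hat S\cap I|/s$ and its FDR is $|\hat S\setminus I|/|\hat S|$. A *predictor* is a family $q=(q_S)$, where $q_S\in[0,1]$ is a measurable function of $X_S$.

Logarithms are natural, and $h(\kappa)=-\kappa\log\kappa-(1-\kappa)\log(1-\kappa)$. We write $P_\kappa$ for the law of a set that contains each index independently with probability $\kappa$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one.

### 2.1 Optimization

Let $\mathrm{kl}$ be the divergence between Bernoulli laws. For $\lambda>0$, define

$$L(\hat S,q)=\mathbb E\big[\mathrm{kl}(\sigma(T),q_{\hat S})+\lambda|\hat S|\big],\qquad L^*=\min_{\hat S}L(\hat S,p).$$

Taking $q=p$ gives the *intended loss*, whose minimizer is found pointwise. Allowing every $q$ gives the *ablation proxy*, since an ablated vector reveals exactly $(S,X_S)$.

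Call a pair **competitive** if $L(\hat S,q)\le L^*$. This includes the minimizers of both losses, and the minimizers over any class of predictors that contains $p$. Always selecting $I$ shows that $L^*\le\lambda s$.

The definition also applies to Hide&Seek with a binary mask and marginal or conditional replacement. Let $q_S$ be the mean output of its predictor over the replacement draw. By convexity, its KL loss with penalty $\lambda|\hat S|$ is at least $L(\hat S,q)$. If such a system attains the intended optimum, it therefore yields a competitive pair.

## 3. The All-or-Nothing Law

Fix $K\ge1$ and $\theta\in(0,1]$. We consider a sequence of models with the following properties.

- **A1.** $X\sim\mathcal N(0,\Sigma)$, with $\Sigma\succeq K^{-1}\mathrm{Id}$ and all $\Sigma_{jj}\le K$.
- **A2.** $T=\beta^\top X$ and $\operatorname{Var}T\le K$. The support $I$ of $\beta$ satisfies $s/d\to\theta$, and $K^{-1}\le\sqrt d\,|\beta_j|\le K$ on $I$.
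- **A3.** Write $c_{A,j}=\operatorname{Cov}(T,X_j\mid X_A)$. For every rational $\kappa\in(0,1/2)$ and every $\varepsilon>0$,
$$P\big(|c_{S\setminus\{J\},J}|<e^{-\varepsilon d}\big)\to0,$$
where $S\sim P_\kappa$ and $J$ is an independent uniform index.

A3 is a weak faithfulness condition. It asks only that a typical partial covariance not be exponentially small.

**Theorem 3.1.** *Assume A1–A3 and put $\bar\theta=\min(\theta,1/2)$. Let $\lambda=e^{-2\alpha d+o(d)}$ with $\alpha\ge0$, and let $(\hat S,q)$ be competitive.*

*(a) If $\alpha>h(\bar\theta)$, then $\hat S=I$ w.h.p.*

*(b) If $\alpha<h(\bar\theta)$, let $\kappa\in[0,\bar\theta)$ solve $h(\kappa)=\alpha$. Then, for every deterministic sequence of sets $B\subseteq D$,*

$$|\hat S\cap B|=\kappa|B|+o_P(d).$$

*In particular, the TPR tends to $\kappa$ in probability. If $\alpha>0$, the FDR tends to $1-\theta$ in probability.*

The limits in (b) are those of a selector that ignores the data and draws from $P_\kappa$. Yet the expected divergence is at most $\lambda d$, so for $\alpha>0$ the explanation appears almost perfectly faithful. As $\lambda$ decreases, the TPR rises to $\bar\theta\le1/2$ and then jumps to one. When at least half of the features matter, the jump occurs at $\lambda=4^{-d+o(d)}$.

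**Corollary 3.2 (Misidentification at polynomial weights).** *Assume A1–A3 and let $\lambda=d^{-a}$ for a fixed $a\ge0$. Every competitive pair omits a fraction $1-o_P(1)$ of the important features.*

*Proof.* Take $\alpha=0$ in Theorem 3.1. ∎

### 3.1 Models Satisfying the Assumptions

**Proposition 3.3.** *Assume A1 and A2.*

*(i) A3 holds if $\Sigma=\mathrm{Id}$ and $\theta=1$.*

*(ii) A3 holds if $\Sigma=(1-\rho)\mathrm{Id}+\rho\mathbf 1\mathbf 1^\top$ for a fixed $\rho\in(0,1)$.*

*(iii) Fix $a\ge1/2$ and draw $u$ uniformly from $[-d^{-a},d^{-a}]^d$. Almost surely, the models with covariance $\Sigma+uu^\top$ satisfy A1–A3, with a larger $K$.*

The covariance in (ii) is the one used by Ellinson et al. in their multicollinearity experiment. There A2 requires $\sum_j\beta_j=O(1)$, as holds for equal weights with balanced signs.

**Remark.** If $\Sigma=\mathrm{Id}$ and $\theta<1$, then A3 fails, and the intended minimizer never selects outside $I$. Applying Theorem 3.1 to $X_I$ alone shows that its threshold is still exponential, namely $4^{-s+o(s)}$.

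## 4. Further Analyses

### 4.1 Switch Features and Sparse Responses

Coincidences also occur when few features matter and the weight is constant.

**Theorem 4.1.** *Let $X\sim\mathcal N(0,(1-\rho)\mathrm{Id}+\rho\mathbf 1\mathbf 1^\top)$ and $T=f(X_1,\dots,X_s)$. Here $\rho\in(0,1)$, $s$ and the measurable function $f$ are fixed, and $I=\{1,\dots,s\}$. Suppose that $f(x+u\mathbf 1)\to\pm\infty$ as $u\to\pm\infty$ for every $x$. Let $\hat S$ minimize the intended loss.*

*(a) Fix $k\ge1$. Suppose that, given any set of at most $k$ features, $T$ has a conditional density bounded by a constant. If $\lambda d^{2k}\to\infty$, then w.h.p. $|\hat S|\le k$ and $\hat S\cap I=\varnothing$.*

*(b) Let $f(x)=\beta^\top x$, with $s\ge2$, all $\beta_j\ne0$ and $\sum_j\beta_j>0$. If $\lambda d^{2(s-1)}\to\infty$, then $\hat S\cap I=\varnothing$ w.h.p. If $\lambda d^{2(s-1)}\to0$, then $\hat S=I$ w.h.p.*

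For example, let $T=X_1+X_2$ when $X_5<0$, and $T=X_3+X_4$ otherwise. Given one feature, each of the two sums is Gaussian with variance at least $1-\rho$. The conditional density of $T$ is at most the sum of their densities, so (a) applies with $k=1$.

The corollary of Ellinson et al. gives an achievable misidentification rate of 50% for the switch $X_5$ under the proxy. For every fixed $\lambda>0$, the *intended* loss misses the switch and both branches with probability tending to one. W.h.p. its minimizer can be found by scanning the empty set and the $d$ singletons.

### 4.2 Restricting the Selector

**Proposition 4.2.** *Assume A1 and A2. Suppose that $\hat S$ takes at most $N$ values on each axis-parallel line, and that $L(\hat S,q)\le\lambda s$ for some predictor $q$. If $\lambda N^2d^{10}\to0$, then $\hat S=I$ w.h.p.*

Consider a selector with two hidden ReLU layers of width $w$ and thresholded outputs. By the usual count (see Telgarsky, 2016), its output scores have at most $(w+1)^2$ common affine pieces on a line. On each piece, each output bit changes at most once. Hence $N\le(w+1)^2(d+1)$.

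For polynomial $w$, a minimizer over this class thus recovers $I$ at an inverse polynomial weight, even under ablation. At the same weight, the unrestricted minimizer of the intended loss has vanishing TPR by Corollary 3.2, provided A3 holds.

### 4.3 Changing the Loss

Let $Z$ be a fresh draw from the law of $X$ given $X_S=x_S$, and set

$$R_S(x)=\mathbb E_Z\,\mathrm{kl}\big(\sigma(\beta^\top x),\sigma(\beta^\top Z)\big).$$

This is the idealized Hide&Seek divergence with the predictor frozen at the true model. It is an expected distortion of the kind proposed by Macdonald et al. (2019). It charges for residual variance, which a coincidence cannot cancel.

**Proposition 4.3.** *Assume A1 and A2. If $\lambda d\to0$, then w.h.p. $I$ is the unique minimizer of $R_S(X)+\lambda|S|$.*

## 5. Conclusion

Under A1–A3, the intended objective and its ablation proxy fail at the same exponential scale, and with the same error rates. A more accurate implementation of that objective cannot move the threshold. Restricting the selector or changing the loss can.

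Our results are asymptotic. They do not cover continuous masks or describe what gradient training finds, and they do not contradict the experiments of Ellinson et al. They show that the small-weight assumption behind the intended objective can require an exponentially small weight.

## A. On the Probability of a Coincidence

We use the standard bounds

$$2(p-q)^2\le\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}.\tag{1}$$

We also use that, for $\kappa\le1/2$, at most $e^{h(\kappa)d}$ subsets of $D$ have size at most $\kappa d$.

**Lemma A.1.** *If $T$ has density at most $\Lambda$, then for every number $q\in[0,1]$ and all $M,\eta>0$,*

$$P\big(|T|\le M,\ \mathrm{kl}(\sigma(T),q)\le\eta\big)\le6\Lambda e^M\sqrt\eta.$$

*Proof.* By (1), the event forces $|\sigma(T)-q|\le\sqrt{\eta/2}$. Since $\sigma'\ge e^{-M}/4$ on $[-M,M]$, it confines $T$ to an interval of length at most $4e^M\sqrt{2\eta}$. ∎

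We apply this lemma conditionally on $X_S$, which fixes $q_S$.

**Lemma A.2.** *Let $(G_S)_{S\in\mathcal F}$ be a finite centered jointly Gaussian family with variances in $[1/M,M]$, and let $|a_S|\le M$. Draw $S,S'$ independently from any distribution $\nu$ on $\mathcal F$, and let $r$ be the correlation of $G_S$ and $G_{S'}$. For $0<\eta\le1$,*

$$P\big(|G_S-a_S|>\eta\text{ for all }S\in\mathcal F\big)\le C_M\,\mathbb E_{\nu\otimes\nu}\Big[|r|\min\big\{(1-r^2)^{-1/2},\eta^{-1}\big\}\Big].\tag{2}$$

*Proof.* Let $E_S=\{|G_S-a_S|\le\eta\}$, so that $P(E_S)\ge c_M\eta$. The variable $U=\sum_S\nu(S)\mathbf 1_{E_S}/P(E_S)$ has mean one. By Chebyshev's inequality,

$$P(U=0)\le\operatorname{Var}U=\mathbb E_{\nu\otimes\nu}\left[\frac{P(E_S\cap E_{S'})}{P(E_S)P(E_{S'})}-1\right].$$

The standard bivariate normal density, divided by the product of its marginals, is smooth for $|r|\le1/2$ and equals one at $r=0$. After standardization, both windows lie in a bounded interval depending only on $M$. So for $|r|\le1/2$, the displayed ratio is at most $1+C|r|$.

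For $|r|>1/2$, bounding the joint density by its maximum bounds the ratio by $C(1-r^2)^{-1/2}$. The ratio is also at most $1/P(E_S)\le C/\eta$. The minimum in (2) is at least one, so the two cases give the claim. ∎

## B. Existence of Coincidences

**Proposition B.1.** *Assume A1–A3. Let $\kappa\in(0,1/2)$ be rational and let $0<\gamma<h(\kappa)$. W.h.p. some set $S$ satisfies*

$$|S|\le\kappa d+d^{2/3}\quad\text{and}\quad\mathrm{kl}(\sigma(T),p_S)\le e^{-2\gamma d}.$$

We first show that few regression vectors lie near any low-dimensional subspace. We then condition on the directions that they share and apply Lemma A.2.

### B.1 Regression Vectors

For vectors, $|\cdot|$ and $\operatorname{dist}$ are Euclidean. We also use $\langle u,w\rangle_\Sigma=u^\top\Sigma w$, which satisfies $\|u\|_\Sigma^2\ge|u|^2/K$.

Write $\mathbb E[T\mid X_S]=b_S^\top X$ with $b_S$ supported on $S$, and put $v_S=\operatorname{Var}(T\mid X_S)=\|\beta-b_S\|_\Sigma^2$. From A1 and A2,

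$$\|b_S\|_\Sigma^2\le K,\qquad|b_S|\le K,\qquad\frac{|I\setminus S|}{K^3d}\le v_S\le K.\tag{3}$$

For $j\notin A$, the partial regression formula gives

$$|b_{A\cup\{j\},j}|=\frac{|c_{A,j}|}{\operatorname{Var}(X_j\mid X_A)}\ge\frac{|c_{A,j}|}K.\tag{4}$$

Set $\delta=\kappa\theta/(30K^5)$. Call $S$ *spread* if $\|b_S\|_1\ge10\delta\sqrt d$. Call $S$ *$\varepsilon$-regular* if all but at most $\varepsilon d$ indices $j\in S$ satisfy $|b_{S,j}|\ge e^{-\varepsilon d}$.

**Lemma B.2.** *For large $d$, $P_\kappa(S\text{ is spread})\ge10\delta/K$. For each $\varepsilon>0$, $P_\kappa(S\text{ is }\varepsilon\text{-regular})\to1$.*

*Proof.* By A2 and (4),

$$v_A=\sum_{j\notin A}\beta_jc_{A,j}\le\frac{K^2}{\sqrt d}\sum_{j\notin A}|b_{A\cup\{j\},j}|.$$

Adding one index multiplies the $P_\kappa$-mass of a set by $\kappa/(1-\kappa)$. With (3), this gives, for large $d$,

$$\mathbb E_\kappa\|b_S\|_1=\frac\kappa{1-\kappa}\,\mathbb E_\kappa\sum_{j\notin S}|b_{S\cup\{j\},j}|\ge\frac{\kappa s}{K^5\sqrt d}\ge20\delta\sqrt d.$$

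Since $\|b_S\|_1\le K\sqrt d$, the first claim follows.

By (4) and A3 with $\varepsilon/2$, the expected number of $j\in S$ with $|b_{S,j}|<e^{-\varepsilon d}$ is $o(d)$. Markov's inequality gives the second claim. ∎

**Lemma B.3.** *Put $c=4\delta^2/K^2$ and fix $\varepsilon\in(0,1/2)$. For large $d$, uniformly over subspaces $V$ of dimension at most $\sqrt d+3$:*

*(i) $P_\kappa\big(S\text{ is spread and }\operatorname{dist}(b_S,V)\le\delta\big)\le e^{-cd}$.*

*(ii) At most $e^{h(\varepsilon)d+o(d)}$ sets are $\varepsilon$-regular and satisfy $\operatorname{dist}(b_S,V)\le e^{-\varepsilon d}/3$.*

*Proof.* (i) We use a net argument in the style of Rudelson and Vershynin (2008). The ball of radius $K$ in $V$ has a $\delta$-net of size at most $(1+2K/\delta)^{\dim V}=e^{o(d)}$. On the stated event, some net point $w$ has $|b_S-w|\le2\delta$. Then

$$\|w\|_1\ge8\delta\sqrt d,\qquad\sum_{j\notin S}|w_j|\le2\delta\sqrt d.$$

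Fix a net point satisfying the first inequality. The sum in the second has mean at least $4\delta\sqrt d$ under $P_\kappa$. By Hoeffding's inequality, the second inequality has probability at most $e^{-8\delta^2d/K^2}$. A union bound proves (i).

(ii) For $w\in V$, let $Q(w)=\{j:|w_j|>e^{-\varepsilon d}/2\}$. Suppose that $S$ is $\varepsilon$-regular and $|b_S-w|\le e^{-\varepsilon d}/3$. Then $Q(w)\subseteq S$ and $|S\setminus Q(w)|\le\varepsilon d$. Each value of $Q(w)$ therefore accounts for at most $e^{h(\varepsilon)d}$ sets.

The set $Q(w)$ is determined by the signs of $2d$ affine functions on $V$. Let $F(n,m)$ be the largest number of sign patterns, zeros included, of $n$ affine functions on $\mathbb R^m$. A new hyperplane splits only the regions that it meets, each into at most three parts. Hence

$$F(n,m)\le F(n-1,m)+2F(n-1,m-1),$$

and $F(n,m)\le(2n+1)^m$ by induction. So $Q(w)$ takes at most $(4d+1)^{\sqrt d+3}=e^{o(d)}$ values. ∎

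### B.2 Proof of Proposition B.1

Choose $0<\varepsilon<\min(c,1/2)$ with $h(\varepsilon)<h(\kappa)-\gamma$.

**Removing shared directions.** On $(\mathbb R^d,\langle\cdot,\cdot\rangle_\Sigma)$, define $\Gamma u=\mathbb E_\kappa[\langle b_S,u\rangle_\Sigma\,b_S]$. This operator is positive semidefinite and has trace at most $K$.

Let $V$ be spanned by $\beta$ and the top $\lceil\sqrt d\rceil$ eigenvectors of $\Gamma$. Let $\Pi$ be the $\Sigma$-orthogonal projection onto $V^\perp$, and put $g_S=\Pi b_S$. The operator $\Pi\Gamma\Pi$ has norm at most $K/\sqrt d$ and trace at most $K$. So, for independent $S,S'\sim P_\kappa$,

$$\mathbb E\langle g_S,g_{S'}\rangle_\Sigma^2=\operatorname{tr}\big((\Pi\Gamma\Pi)^2\big)\le K^2/\sqrt d.\tag{5}$$

Put $G_S=g_S^\top X$ and $H_S=(b_S-g_S)^\top X$. Let $\mathcal V$ be the sigma-field generated by $w^\top X$ for $w\in V$. The family $(G_S)$ is independent of $\mathcal V$, while $T$ and all $H_S$ are $\mathcal V$-measurable. Also $\mathbb EH_S^2\le K$.

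**Choosing candidates.** Let $\mathcal F_0$ consist of the spread, $\varepsilon$-regular sets with

$$\big||S|-\kappa d\big|\le d^{2/3}\quad\text{and}\quad\operatorname{dist}(b_S,V)>\delta.$$

Lemmas B.2 and B.3(i) give $P_\kappa(\mathcal F_0)\ge2\delta/K$ for large $d$. On $\mathcal F_0$ we have $\delta^2/K\le\operatorname{Var}G_S\le K$.

Fix $M\ge1$ and let $\mathcal F=\{S\in\mathcal F_0:|H_S|\le M\}$. The random quantity $P_\kappa(S:|H_S|>M)$ has mean at most $K/M^2$. By Markov's inequality, the $\mathcal V$-measurable event

$$|T|\le M,\qquad P_\kappa(\mathcal F)\ge\delta/K\tag{6}$$

has probability $1-O(M^{-2})$, uniformly in large $d$. Condition on $\mathcal V$ and assume (6). Let $\nu=P_\kappa(\cdot\mid\mathcal F)$, so that $\nu\le(K/\delta)P_\kappa$.

**Setting targets.** Let $\psi_v(a)=\mathbb E\,\sigma(a+\sqrt v\,\xi)$ with $\xi$ standard normal. Then $p_S=\psi_{v_S}(G_S+H_S)$. The function $\psi_v$ is $1/4$-Lipschitz. It tends to $0$ and $1$ at $-\infty$ and $+\infty$, uniformly over $v\le K$.

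For each $S\in\mathcal F$, there is thus a number $a_S$ with $\psi_{v_S}(a_S+H_S)=\sigma(T)$, bounded in terms of $M$ and $K$. Put $\eta=e^{-\gamma d}/d$. If $|G_S-a_S|\le\eta$, then (1) gives, for large $d$,

$$\mathrm{kl}(\sigma(T),p_S)\le C_M\eta^2\le e^{-2\gamma d}.$$

It remains to show that the expectation in (2) tends to zero.

**The second moment.** Put $\zeta=\operatorname{dist}(b_{S'},V+\mathbb Rb_S)$. The subspace here has dimension at most $\sqrt d+3$, and

$$\sqrt{1-r^2}=\frac{\operatorname{dist}_\Sigma(b_{S'},V+\mathbb Rb_S)}{\|g_{S'}\|_\Sigma}\ge\frac\zeta K.$$

Split the expectation into three ranges.

1. If $\zeta>\delta$, the integrand is at most $K|r|/\delta$. By (5) and the lower bound on the variances, the contribution is $O(d^{-1/4})$.
2. If $e^{-\varepsilon d}/3<\zeta\le\delta$, the integrand is at most $3Ke^{\varepsilon d}$. Lemma B.3(i), applied for each fixed $S$, bounds the contribution by $O(e^{(\varepsilon-c)d})$.
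3. If $\zeta\le e^{-\varepsilon d}/3$, the integrand is at most $1/\eta$. Every set has $\nu$-mass at most $e^{-h(\kappa)d+o(d)}$. Lemma B.3(ii) bounds the contribution by $e^{(\gamma+h(\varepsilon)-h(\kappa))d+o(d)}$.

All three tend to zero, uniformly on (6). The failure probability therefore has limit superior $O(M^{-2})$. Let $M\to\infty$. ∎

## C. Proofs of the Threshold Results

Write $\Delta=\mathrm{kl}(\sigma(T),q_{\hat S})$. Whenever $L(\hat S,q)\le\lambda s$, we have

$$\mathbb E|\hat S|\le s,\qquad P(\Delta>\lambda d^3)\le d^{-2}.\tag{7}$$

### C.1 Proof of Theorem 3.1

We first show that small families are avoided. Fix $\varepsilon>0$. Let $\mathcal G$ be a deterministic family of at most $e^{(\alpha-\varepsilon)d}$ sets, none of which contains $I$.

By (3), for $S\in\mathcal G$ the density of $T$ given $X_S$ is at most $K^{3/2}\sqrt d$. Lemma A.1 with $M=\sqrt d$ and $\eta=\lambda d^3$ gives probability $e^{-\alpha d+o(d)}$ for each such set. Also $P(|T|>\sqrt d)\le2e^{-d/(2K)}$. With (7) and a union bound,

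$$P(\hat S\in\mathcal G)=O(d^{-2}).\tag{8}$$

**(a)** The family $\{S\ne I:|S|\le s\}$ has at most $e^{h(\bar\theta)d+o(d)}$ members, so (8) applies to it. Next,

$$0\ge\mathbb E|\hat S|-s\ge P(|\hat S|>s)-s\,P(|\hat S|<s).$$

Thus $P(|\hat S|>s)=O(1/d)$, and so $P(\hat S\ne I)=O(1/d)$.

**(b)** Choose a rational $\kappa'\in(\kappa,\bar\theta)$ and $\gamma\in(\alpha,h(\kappa'))$. Select a set supplied by Proposition B.1 for $(\kappa',\gamma)$ when one exists, and select $I$ otherwise. Since $e^{-2\gamma d}=o(\lambda)$, this shows that $L^*\le\lambda(\kappa'+o(1))d$. Letting $\kappa'\downarrow\kappa$, competitiveness gives

$$\limsup\mathbb E|\hat S|/d\le\kappa.\tag{9}$$

If $\kappa=0$, the claim follows. Suppose now that $\kappa>0$.

For $0<\varepsilon<\kappa$, there are at most $e^{h(\kappa-\varepsilon)d}$ sets of size at most $(\kappa-\varepsilon)d$. None contains $I$ when $d$ is large, so (8) excludes them. Together with (9), this shows that $|\hat S|/d\to\kappa$ in probability.

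Finally, fix $\varepsilon>0$ and consider

$$\mathcal G=\Big\{S:\big||S|-\kappa d\big|\le\varepsilon'd,\ \ \big||S\cap B|-\kappa|B|\big|\ge\varepsilon d\Big\}.$$

Hoeffding's inequality gives $P_\kappa(\mathcal G)\le2e^{-2\varepsilon^2d}$. Each member has $P_\kappa$-mass at least $e^{-(\alpha+C\varepsilon')d}$, where $C=\log((1-\kappa)/\kappa)$.

Choose $0<\varepsilon'<\theta-\kappa$ with $C\varepsilon'<\varepsilon^2$. For large $d$, no member of $\mathcal G$ contains $I$, and $|\mathcal G|\le e^{(\alpha-\varepsilon^2)d}$. By (8), $\hat S\notin\mathcal G$ w.h.p. Since $\hat S$ meets the size condition w.h.p., the claim follows. The TPR and FDR follow by taking $B=I$ and $B=D$. ∎

### C.2 Proof of Theorem 4.1

Write $X_j=\sqrt\rho\,W+\sqrt{1-\rho}\,\xi_j$ with independent standard normals. For $1\le m\le k$, let $e_m$ be the least value of $\mathrm{kl}(\sigma(T),p_S)$ over $m$-sets disjoint from $I$. Let $e_m'$ be the least value over $m$-sets meeting $I$.

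**(a)** Let $S$ be an $m$-set disjoint from $I$, and let $\bar X_S$ be the mean of its features. Given $X_S$, the vector $X_I$ is Gaussian with mean

$$\frac{\rho m}{1-\rho+\rho m}\,\bar X_S\,\mathbf 1$$

and a fixed positive definite covariance. Hence $p_S=\phi_m(\bar X_S)$ for a function $\phi_m$ that does not depend on $d$. It is Lipschitz, being a Gaussian convolution of a bounded function restricted to a line. Its limits are $0$ and $1$ by dominated convergence.

Condition on $(W,X_I)$, and assume that $|W|,|T|\le M$. The equation $\phi_m(u)=\sigma(T)$ has a solution bounded independently of $d$. Apply Lemma A.2 to $G_S=\bar X_S-\sqrt\rho\,W$, with target $u-\sqrt\rho\,W$ and uniform $\nu$.

Here the variances equal $(1-\rho)/m$, and $r=|S\cap S'|/m$. The two sets intersect with probability $O(1/d)$ and coincide with probability $O(d^{-m})$. Distinct sets have $r\le1-1/m$. With $\eta=td^{-m}$, the failure probability is therefore $O_M(1/d+1/t)$. By (1), and since $M$ and $t$ are arbitrary, $e_m=O_P(d^{-2m})$.

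Only $O(d^{m-1})$ sets of size $m$ meet $I$. Lemma A.1 gives

$$P\big(|T|\le M,\ e_m'\le d^{1-2m}\big)=O_M(d^{-1/2}).$$

So w.h.p. $e_m<e_m'$ for all $m\le k$. Also $e_k<\lambda$ w.h.p., and then every set larger than $k$ has loss at least $\lambda(k+1)>\lambda k+e_k$. Since $\hat S$ minimizes the loss pointwise almost surely, (a) follows.

**(b)** For every $S\not\supseteq I$, the logit given $X_S$ is Gaussian with variance at least $(1-\rho)\min_j\beta_j^2$. Thus (a) applies with $k=s-1$, which proves the first claim.

For the second, a set $S\ne I$ can match or beat $I$ only if $|S|\le s$ and its divergence is at most $\lambda(s-|S|)$. For $|S|=s$, this has probability zero. For $|S|<s$, Lemma A.1 bounds the total probability by

$$P(|T|>M)+O_M(d^{s-1}\sqrt\lambda).$$

Let $d\to\infty$ and then $M\to\infty$. ∎

## D. Remaining Proofs

### D.1 Proof of Proposition 3.3

**(i)** Here $c_{A,j}=\beta_j$ for $j\notin A$, and $J\in I$ w.h.p.

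**(ii)** Given $X_A$, the remaining features have covariance

$$(1-\rho)\mathrm{Id}+\frac{\rho(1-\rho)}{1-\rho+\rho|A|}\mathbf 1\mathbf 1^\top.$$

For $j\notin A$, it follows that

$$c_{A,j}=\frac{1-\rho}{1-\rho+\rho|A|}\Big[(1-\rho)\beta_j+\rho\sum_{i\in D}\beta_i+\rho\sum_{i\in A}(\beta_j-\beta_i)\Big].$$

The prefactor is at least $(1-\rho)/d$. The bound on $\operatorname{Var}T$ forces $\sum_i\beta_i=O(1)$. By A2, there are then $\Omega(d)$ coefficients of each sign. For every $j$, therefore, $\Omega(d)$ indices $i$ satisfy $|\beta_j-\beta_i|\ge1/(K\sqrt d)$.

We use the theorem of Erdős (1945). If $n$ real numbers have absolute value at least $b$, their uniformly random subset sum lies in any given open interval of length $b$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}=O(n^{-1/2})$.

Generate $S\sim P_\kappa$ by drawing from $P_{2\kappa}$ and keeping each element with probability $1/2$. W.h.p. the first draw contains $\Omega(d)$ of the indices above. Condition on it and on the coins of all other indices. For large $d$, Erdős's theorem bounds the probability that $|c_{S\setminus\{j\},j}|<e^{-\varepsilon d}$ by $O(d^{-1/2})$. This is uniform in $j$, which proves A3.

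**(iii)** Since $|u|\le1$ and $|\beta|\le K$, A1 and A2 persist with a larger constant. Realize the new features as $X+uW$, with $W$ an independent standard normal. Put

$$\tilde u=u_{A^c}-\Sigma_{A^cA}\Sigma_{AA}^{-1}u_A.$$

Gaussian conditioning gives the new partial covariances

$$c'_{A,j}=c_{A,j}+\frac{\tilde u_j\sum_{i\notin A}\beta_i\tilde u_i}{1+u_A^\top\Sigma_{AA}^{-1}u_A}.$$

The denominator is at most $1+K$. Given $u_A$, the coordinates of $\tilde u$ are independent and uniform on intervals of length $2d^{-a}$.

Take $A=S\setminus\{j\}$. Except with probability at most $2^{1-s}$, some $i\in I$ lies outside $A\cup\{j\}$. Except with probability at most $d^ae^{-\varepsilon d/2}$, we have $|\tilde u_j|\ge e^{-\varepsilon d/2}$. When both hold, $c'_{A,j}$ is affine in $\tilde u_i$, with slope at least $e^{-\varepsilon d/2}/(K(1+K)\sqrt d)$ in absolute value.

The probability in A3 therefore has mean over $u$ at most

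$$2^{1-s}+O(d^{a+1/2}e^{-\varepsilon d/2}).$$

This is summable in $d$, so that probability tends to zero almost surely. Intersecting over rational $\kappa$ and $\varepsilon$ completes the proof. ∎

### D.2 Proof of Proposition 4.2

Fix $j\in I$ and condition on all other features. At most $N$ sets can now be selected, and $q_S$ is constant for each of them that omits $j$. By (3), the conditional density of $T$ is at most $K^{3/2}\sqrt d$. Lemma A.1 gives

$$P\big(j\notin\hat S,\ |T|\le\log d,\ \Delta\le\lambda d^3\big)=O(Nd^3\sqrt\lambda).$$

Sum over $j$, and use (7) together with $P(|T|>\log d)=o(1/d)$. This yields $P(I\not\subseteq\hat S)=o(1/d)$. Finally,

$$0\ge\mathbb E|\hat S|-s\ge P(\hat S\supsetneq I)-s\,P(I\not\subseteq\hat S),$$

so $P(\hat S\supsetneq I)\to0$. ∎

### D.3 Proof of Proposition 4.3

Let $t=\beta^\top x$ with $|t|\le M$. The function $t'\mapsto\mathrm{kl}(\sigma(t),\sigma(t'))$ is convex, has minimum zero at $t$, and has second derivative $\sigma'(t')$. It is therefore at least $c_M\min\{(t'-t)^2,1\}$.

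The variable $\beta^\top Z$ is Gaussian with variance $v_S$. It differs from $t$ by at least $\sqrt{v_S}/2$ with probability at least $1/2$. By (3), $R_S(x)\ge c_M'|I\setminus S|/d$ for all $S$. Hence

$$R_S(x)+\lambda|S|-\lambda s\ge\Big(\frac{c_M'}d-\lambda\Big)|I\setminus S|+\lambda|S\setminus I|.$$

For large $d$, the right side is positive for every $S\ne I$, while $R_I(x)=0$. Since $P(|T|>M)\le K/M^2$, letting $M\to\infty$ proves the claim. ∎
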